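\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf Calibration of Cell-to-Cell Variability from Binary Responses in Finite-State Kinetic Models, with Application to Cell Adhesion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration usually assigns one value to each unknown parameter of a computer model. In cell adhesion experiments the kinetic parameters can vary from cell to cell, and each cell yields only a short record of binary responses. We determine when such records identify an arbitrary distribution of the parameters. The computer model is any finite-state Markov mechanism that depends polynomially on $q$ parameters in a rectangle, is run under finitely many conditions, and returns to rest after a long wait. Records of some bounded length suffice if and only if the parameters of a single cell are identifiable and the observable relaxation rates determine them up to finitely many values. In that case, exactly $q$ independently adjustable durations are needed. In particular, when $q\ge3$, no bounded number of repetitions of one contact time and one waiting time per cell is enough. For affine models with an exact reset, and under regularity conditions, we obtain minimax Wasserstein rates on both sides of this criterion, for record lengths up to a power of the number of cells. In a four-state model in which T cell activation raises the on-rate, one ligand density never suffices and two do.
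\end{abstract}

\section{Introduction}

Most computer models contain inputs that an experimenter can neither set nor measure. Estimating these inputs from physical data is called \emph{calibration}. Two standard formulations are the Bayesian method of Kennedy and O'Hagan (2001) and the $L_2$ projection of Tuo and Wu (2015). Sung, Hung, Rittase, Zhu and Wu (2018) carried the $L_2$ method over to binary responses. They used it to estimate four kinetic constants of T cell adhesion from an assay with two controls, a contact time and a waiting time.

That analysis gives each constant a single value. Its authors remark that replicates would be desirable for capturing variation between cells, and that their physical data had none. They also caution that the best-fitting value may not be unique. When cells differ, the scientific target is the distribution $G$ of the parameter vector over the population. A cell can be tested only a limited number of times, and each test returns one bit. This paper asks which experiments of this kind determine $G$.

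In practice one often fits a parametric family to $G$ (e.g., Gekle, 2026). If $G$ has at most $k$ atoms, $2k-1$ independent observations per cell suffice (Vandermeulen and Scott, 2019; see also Wei and Nguyen, 2022), but this says nothing about continuous variation. For coins with random biases, $r$ tosses per coin reveal only $r$ moments, and the resulting minimax rates were found by Tian et al.\ (2017) and Vinayak et al.\ (2019). A kinetic experiment differs from coin tossing because its durations can be adjusted. For linear dynamics, Zeng et al.\ (2016) study the recovery of a distribution of initial states. Chen (2020) proves a non-density theorem which, in our terms, says that a single timed step cannot serve two or more parameters. More recently, Le et al.\ (2026) study differential equations in the parameter as obstructions to the identifiability of mixtures, and Zhang (2026) asks how much heterogeneity finite kinetic data can conceal. We know of no earlier necessary and sufficient condition for unrestricted mixtures of hidden kinetic mechanisms.

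We give such a condition for finite-state mechanisms that are polynomial in $q$ parameters, have finitely many experimental conditions, and return to rest. Memory between contacts and complex or repeated relaxation rates are all allowed. Records of bounded length can identify $G$ exactly when a single cell's parameters are identifiable and only finitely many parameter values share the same observable relaxation rates. The smallest number of adjustable durations is then $q$. Under further regularity conditions we find the minimax rates over all adaptive experiments. We also show that, for nondegenerate analytic models with sufficiently many parameters, even unlimited independent replication at one setting per cell leaves an error that decays no faster than a power of $\log n$, where $n$ is the number of cells.

Section 2 describes the experiment and the model, and Section 3 states the results. Section 4 gives two simple examples, Section 5 analyzes a model of T cell activation, and Section 6 concludes. The proofs of the theorems are in the Appendix.

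\section{Adhesion Assays on a Population of Cells}

\subsection{Physical Experiment}

In an adhesion frequency assay (Chesla et al., 1998), a ligand-coated probe touches a cell for a chosen time and is pulled away. The response records whether a bond was present. After a wait, the same cell can be touched again, and it may retain some memory of the earlier contact (Zarnitsyna et al., 2007).

We describe such an experiment as a sequence of steps. Each step has a \emph{condition} $u$ from a finite set $U$, such as waiting or contact with a given probe. It also has a \emph{duration} $t\in T=[t_-,t_+]$, where $0\le t_-<t_+<\infty$. The step ends with a response in $\{0,1\}$, which is always $0$ for a wait. A \emph{protocol} of length $r$ is a sequence $x=((u_1,t_1),\dots,(u_r,t_r))$ applied to one cell, and its outcome is $y\in\{0,1\}^r$.

A \emph{design} is a nonempty set of protocols of bounded length. For each sequence of conditions, take the smallest real algebraic set containing the duration vectors used with that sequence. The largest dimension of these sets is the \emph{dimension} of the design. It counts the independently adjustable durations. For example, suppose each cell receives fifty cycles with a common contact time and a common waiting time, and this pair varies freely between cells. That design has dimension two.

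\subsection{Computer Model}

A cell has $m$ hidden states and a parameter $\theta\in\Theta\subset\R^q$. Its initial distribution is a row vector $\alpha$. Under condition $u$ it evolves as a Markov chain with generator $Q_u$. At the end of the step it gives response $y$ and changes state according to a nonnegative matrix $M_{u,y}$, where $M_{u,0}+M_{u,1}$ is stochastic. These matrices describe the detection and rupture of bonds. The \emph{outcome probabilities} are
\begin{equation}\label{eq:L}
L(y\mid x,\theta)=\alpha\,e^{t_1Q_{u_1}}M_{u_1,y_1}\cdots e^{t_rQ_{u_r}}M_{u_r,y_r}\one ,
\end{equation}
where $\one$ is a column of ones. We use the following assumptions.
\begin{itemize}
\item[A1:] $\Theta$ is a compact rectangle with nonempty interior. The entries of $\alpha$, $Q_u$ and $M_{u,y}$ are polynomials in $\theta$.
\item[A2:] For some $u_0\in U$ and every $\theta\in\Theta$, $e^{tQ_{u_0}}(M_{u_0,0}+M_{u_0,1})\to\one\alpha$ as $t\to\infty$.
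\end{itemize}
Assumption A1 covers mass-action simulations with finitely many molecules whose calibration parameters are rate constants. Assumption A2 says that a long wait would return the cell to rest. The experiment itself uses only durations in $T$.

The parameters of different cells are drawn independently from an unknown distribution $G$ on $\Theta$. The outcome of protocol $x$ therefore has probability
\[
\eta_G(y\mid x)=\int_\Theta L(y\mid x,\theta)\,dG(\theta).
\]
We treat $L$ as known, so emulation error plays no part.

\section{A Calibration Framework for Parameter Distributions}

A design is \emph{identifying} if $\eta_G=\eta_{G'}$ on the design implies $G=G'$. This property is what $L_2$ calibration of a distribution requires. Let $\eta$ be the true outcome probabilities, which need not follow the model, and let $\mu$ be a probability measure with full support on the design. Define
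\begin{equation}\label{eq:L2}
G^*=\arg\min_G\int\sum_y\{\eta(y\mid x)-\eta_G(y\mid x)\}^2\,d\mu(x).
\end{equation}
The functions $\eta_G$ form a compact convex set in a Hilbert space, so the nearest one is unique. Hence $G^*$ is unique for every $\eta$ exactly when the design is identifying.

For fixed $\theta$, let $\chi_u(z;\theta)$ be the monic polynomial of least degree such that
\[
\chi_u(\partial/\partial t_j;\theta)\,L(y\mid x,\theta)=0
\]
for all protocols $x$, all outcomes $y$, and all steps $j$ with $u_j=u$. By the Cayley--Hamilton theorem it divides the characteristic polynomial of $Q_u$. Up to sign, its roots are the relaxation rates that can be observed under condition $u$. Write $k_u(\theta)$ for its degree. We call $\chi(\theta)=(\chi_u(\cdot\,;\theta))_{u\in U}$ the \emph{spectral map} and identify it with its vector of coefficients. A \emph{fiber} is the set of all $\theta\in\Theta$ with a given value of $\chi$.

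\begin{theorem}\label{thm:main}
Under A1 and A2, the following are equivalent.
\begin{itemize}
\item[(i)] Some design is identifying.
\item[(ii)] The outcome probabilities separate the points of $\Theta$, and every fiber of $\chi$ is finite.
\item[(iii)] Some design of dimension at most $q$, whose durations form finitely many parallelepipeds, is identifying.
\end{itemize}
When these hold, the fibers have a finite maximal size $J$, and protocols of length $2m(m|U|+J)$ suffice in (iii).
\end{theorem}

The criterion reflects a difference between rates and amplitudes. Varying a duration probes arbitrary functions of a relaxation rate, as a Laplace transform does. The amplitudes enter \eqref{eq:L} only through polynomials whose degree is limited by the length of the record. They can resolve a finite ambiguity, but not a continuous one.

The next result shows that the dimension in (iii) cannot be lowered for any model.

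\begin{theorem}\label{thm:order}
Assume A1, and let a design have dimension less than $q$. Then every open ball in $\Theta$ supports a smooth function $g\not\equiv0$ such that $\int g=0$ and
\[
\int L(y\mid x,\theta)\,g(\theta)\,d\theta=0
\]
for every protocol $x$ in the design and every $y$.
\end{theorem}

Thus any density bounded away from zero on some ball can be changed without changing the law of the data. This is not a formal consequence of counting variables, since a scalar observation can identify a two-dimensional mixing distribution (Le et al., 2026, Section 5.3).

Call the model \emph{memoryless} if each $M_{u,y}$ is a column vector times $\alpha$. The responses of a cell are then independent given $\theta$, and every step may be regarded as a contact. In this case the exact number of contacts can be found locally.

\begin{theorem}\label{thm:local}
Assume A1. Let the model be memoryless, and let every fiber of $\chi$ be finite. Each point of a dense open subset of $\Theta$ has a neighborhood such that $q$ contacts per cell distinguish all distributions on that neighborhood. Fewer than $q$ contacts fail on every ball.
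\end{theorem}

We now turn to estimation when the cells follow the model. Suppose $n$ cells are tested one after another, with at most $r$ steps each. Every step may depend on all earlier responses and on external randomization. Define
\[
\cR(n,r)=\inf\ \sup_G\ \E_G\,W_1(\hat G,G),
\]
where $W_1$ is the Wasserstein distance and the infimum is over all such experiments and all estimators. Two more assumptions are needed.
\begin{itemize}
\item[A3:] The entries in A1 are affine in $\theta$, and some condition $u_0$ is an exact reset, meaning that $M_{u_0,0}+M_{u_0,1}=\one\alpha$.
\item[A4:] The outcome probabilities separate the points of $\Theta$, and their gradients in $\theta$ span $\R^q$ at every point of $\Theta$.
\end{itemize}
Assumption A4 is the usual regularity condition for estimating a single $\theta$.

\begin{theorem}\label{thm:rate}
Under A1--A4, there are $r_0,c_0>0$ such that the following hold for $n\ge2$ and $r_0\le r\le n^{c_0}$, with constants that do not depend on $n$ or $r$.
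\begin{itemize}
\item[(i)] If $\chi$ has an infinite fiber, then
\[
\cR(n,r)\asymp\frac1r+\frac1{\sqrt{r\log n}}.
\]
The upper bound holds without any condition on $\chi$.
\item[(ii)] Suppose the degrees $k_u$ are constant on $\Theta$ and, for some $c>0$, $|\chi(\theta)-\chi(\theta')|\ge c|\theta-\theta'|$ whenever $|\theta-\theta'|\le c$. Then
\[
\cR(n,r)\asymp\frac{\log\bigl(1+\sqrt{(\log n)/r}\,\bigr)}{\log n}.
\]
\end{itemize}
\end{theorem}

For fixed $r$, the risk stays bounded away from zero in case (i). In case (ii) it has order $\log\log n/\log n$, the rate known for bounded Poisson mixtures (Miao et al., 2024). The two rates agree once $r\ge\log n$.

The two cases do not cover every model on every rectangle. On a dense open set, however, the degrees and the rank of $\chi$ are locally constant. One of the cases applies on a small rectangle around each such point, according to whether the rank is less than $q$ or equal to $q$.

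Our last result allows unlimited replication. It concerns the Bernoulli model of Sung et al.\ (2018), with success probability $p(x,\theta)$ and controls $x$ in a compact set $\Omega\subset\R^d$. No Markov structure is needed.

\begin{theorem}\label{thm:rep}
Let $\Theta$ be as in A1, let $q\ge d+2$, and let $p$ be real analytic near $\Omega\times\Theta$. Suppose some interior point $\theta_0$ has $\nabla_\theta p(x,\theta_0)\ne0$ for all $x\in\Omega$. Let each of $n$ successive cells be tested at a single setting, possibly chosen adaptively, with any number of replicates that are independent given $\theta$. Then there is $c>0$ such that, for all large $n$, every estimator satisfies
\[
\sup_G\ \E_G\,W_1(\hat G,G)\ge c\,(\log n)^{-(d+1)/q}.
\]
\end{theorem}

Pure replication therefore needs at least $\exp(c'\epsilon^{-q/(d+1)})$ cells to reach a small error $\epsilon$. When Theorem \ref{thm:rate} also applies, a number of steps polynomial in $1/\epsilon$ suffices if the settings vary within a cell.

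\section{Illustrative Examples}

\subsection{Example with One Calibration Parameter}

Take $m=1$, $Q=0$, $M_1=\theta$ and $M_0=1-\theta$, so that each cell is a coin. Then $\chi(z;\theta)=z$, and all of $\Theta$ is one fiber. Within its range of $r$, Theorem \ref{thm:rate}(i) reduces to the rates of Tian et al.\ (2017) and Vinayak et al.\ (2019).

\subsection{Example with Two Calibration Parameters}

Consider one receptor that starts unbound, binds at rate $uk_f$ and unbinds at rate $k_r$. Here $u>0$ is the ligand density and $\theta=(k_f,k_r)$ has positive entries. The adhesion probability is
\[
p_u(t,\theta)=\frac{uk_f}{\lambda_u}\,(1-e^{-\lambda_ut}),\qquad \lambda_u=uk_f+k_r.
\]
One such curve determines both constants of a single cell. With one density, however, the fibers of $\chi$ include line segments, so no design is identifying. With two densities $u\ne v$ presented to the same cell,
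\[
\frac{\partial^2}{\partial t_1\partial t_2}\Pr(y_1=y_2=1)=uv\int k_f^2\,e^{-\lambda_ut_1-\lambda_vt_2}\,dG(\theta).
\]
This Laplace transform determines $G$, so two contacts suffice.

\section{Analysis of a T Cell Activation Model}

The study of Sung et al.\ (2018) has four calibration parameters and two durations. Theorem \ref{thm:order} applies to any mass-action version of its mechanism with finitely many molecules. It shows that repeating the contact--wait cycle a bounded number of times per cell cannot identify the joint distribution of the four constants.

To see what would succeed, we consider a version of the mechanism with one receptor. This is a simplification and not the simulator used in that study. The four states are resting unbound, resting bound, activated bound and activated unbound. Write $\theta=(f,b,c,e)$ for the resting on-rate $k_f$, the resting off-rate $k_r$, the activation rate $k_c$ and the activated off-rate $k_{r,p}$. The activated on-rate $h>0$ and the deactivation rate $\kappa>0$ are known. At ligand density $u$,
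\[
Q_u=\begin{pmatrix}
-uf&uf&0&0\\
b&-b-c&c&0\\
0&\kappa&-e-\kappa&e\\
\kappa&0&uh&-uh-\kappa
\end{pmatrix},\qquad \alpha=(1,0,0,0).
\]
The response is $1$ in states 2 and 3, and retraction sends these states to 1 and 4, respectively. Waiting is the condition $u=0$. An exact reset is also available.

\begin{proposition}
Let $\Theta$ be a rectangle in $(0,\infty)^4$, as in A1, on which $f<h$.
\begin{itemize}
\item[(i)] With one positive ligand density, no design is identifying, and $r\,\cR(n,r)$ is bounded away from zero over all $n$ and $r$.
\item[(ii)] With two positive densities available for each cell, a design of dimension four is identifying, and Theorem \ref{thm:rate}(ii) holds on all of $\Theta$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u>0$. The rows $\alpha Q_u^j$, $0\le j\le3$, form a nonsingular triangular matrix. The span of the columns that can follow a step in \eqref{eq:L} contains $\one$ and $Q_u(0,1,1,0)^T$. Their first and fourth entries are $(1,1)$ and $(uf,uh)$, which are linearly independent. For any column $w$,
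\[
M_{u,0}w=(w_1,0,0,w_4)^T,\qquad M_{u,1}w=(0,w_1,w_4,0)^T,
\]
so the columns that can follow $e^{tQ_u}$ span $\R^4$. Hence $\chi_u$ is the characteristic polynomial of $Q_u$. Every step starts in state 1 or 4, a contact can lead to state 4, and the next contact distinguishes the two. Thus the polynomial for waiting is $z(z+\kappa)$. The polynomial for the reset is $z$.

Put $S=b+c+e$ and $P=(b+c)e+\kappa b$. Summing principal minors gives $\chi_u=z(z^3+s_1z^2+s_2z+s_3)$, where
\begin{align*}
s_1&=u(f+h)+S+2\kappa,\\
s_2&=u^2fh+u\{f(S+2\kappa)+h(S+\kappa)-(fb+he)\}+P+\kappa S+\kappa^2,\\
s_3&=u^2fh(c+\kappa)+u\{f(c+\kappa)(e+\kappa)+\kappa hb\}+\kappa P.
\end{align*}
With one density, $\chi$ is a smooth map from four dimensions to three and has an infinite fiber. Lemma \ref{lem:fiber} gives (i).

With two densities, the two values of $s_1$ determine $f$ and $S$. The values of $s_2$ then determine $fb+he$ and $P$, and those of $s_3$ determine $c$. Finally, $b+e$ and $fb+he$ determine $b$ and $e$, because $f\ne h$. So $\chi$ has a rational left inverse with no poles on $\chi(\Theta)$, and is a bi-Lipschitz immersion. By \eqref{eq:W} below, $\chi$ is locally a smooth function of duration derivatives of outcome probabilities. Assumption A4 follows, and Theorems \ref{thm:main}, \ref{thm:order} and \ref{thm:rate} give (ii).
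\end{proof}

\section{Summary and Concluding Remarks}

Under A1 and A2, a model whose single-cell parameters are identifiable permits recovery of cell-to-cell variability from bounded binary records exactly when its spectral map has finite fibers. This can be checked before any data are collected. If the check succeeds, the design needs as many adjustable durations as there are variable parameters. If it fails, the experimenter must add conditions, let the records grow, or restrict $G$.

Several questions remain. We have not optimized the length bound in Theorem \ref{thm:main} or the exponent $c_0$. We do not know the rate for short records when the fibers are finite but the regularity in Theorem \ref{thm:rate}(ii) fails. The criterion also does not cover infinite state spaces or continuously adjustable conditions other than durations.

\appendix

\section{Preliminary Results on Outcome Probabilities}

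From now on, $c$ and $C$ are positive constants that depend only on the model and may change between occurrences. We use standard facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). We also use the Hilbert function bound: on a fixed algebraic set of dimension $K$, the polynomials of degree at most $D$ form a space of dimension $O(D^K)$ (Cox et al., 2015, Chapter 9).

Since $\sum_yL=1$, a signed measure that annihilates the outcome probabilities of a design has total mass zero. Hence a design is identifying exactly when the only such measure is zero.

Let $\cF_r$ be the closed linear span in $C(\Theta)$ of the outcome probabilities of length at most $r$. Take an outcome probability of length at most $2m-1$. Let the duration $s$ of one step with condition $u$ vary, and fix the other durations at rational points of $T$. The resulting function $\phi(s,\theta)$, or any of its derivatives in $s$, is called a \emph{$u$-section}. There are countably many sections.

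\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $\cF_r$ contains all duration derivatives of outcome probabilities of length at most $r$, evaluated at arbitrary real durations.
\item[(b)] Under A2, $\cF_r\cF_{r'}\subset\cF_{r+r'+1}$.
\item[(c)] Two points separated by an outcome probability are separated by one of length at most $2m-1$ with rational durations.
\item[(d)] For each $\theta$, the $u$-sections span the solution space of $\chi_u(\partial_s;\theta)\phi=0$.
\end{itemize}
\end{lemma}

\begin{proof}
If a signed measure $\nu$ annihilates $\cF_r$, then $\int L\,d\nu$ is entire in the durations and vanishes on a cube. It therefore vanishes identically, and the Hahn--Banach theorem gives (a).

For (b), join two protocols by a step $(u_0,t)$ and sum over its response. As $t\to\infty$, the result converges boundedly to the product of the two outcome probabilities. Every measure annihilating $\cF_{r+r'+1}$ thus annihilates the product.

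Fix $\theta$, and consider the span of the rows obtained from $\alpha$ by at most $j$ steps. Once this span fails to grow, it is invariant under every step. So it is constant for $j\ge m-1$, and rational durations generate it by continuity. The same holds for the columns obtained from $\one$. Applying this argument to the direct sum of the models at two parameter values gives (c).

It also shows that a polynomial in $\partial_s$ that annihilates all $u$-sections is a multiple of $\chi_u$. The sections span a subspace of $\ker\chi_u(\partial_s)$ that is invariant under differentiation. This kernel is isomorphic to the module $\R[z]/(\chi_u)$, so every proper invariant subspace is annihilated by a proper divisor of $\chi_u$. This proves (d).
\end{proof}

The next lemma produces polynomials of any degree in $\chi$ from a bounded number of factors. Its identity is the familiar eigenfunction property of Slater and Karlin--McGregor (1959) determinants.

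\begin{lemma}\label{lem:det}
For $u$-sections $\phi_1,\dots,\phi_k$, put $\Delta(s_1,\dots,s_k;\theta)=\det[\phi_i(s_j,\theta)]$. If $k>k_u(\theta)$, then $\Delta(\cdot\,;\theta)\equiv0$. If $k=k_u(\theta)$ and $\lambda_1,\dots,\lambda_k$ are the roots of $\chi_u$, then
\[
P(\partial_{s_1},\dots,\partial_{s_k})\Delta=P(\lambda_1,\dots,\lambda_k)\Delta
\]
for every symmetric polynomial $P$.
\end{lemma}

\begin{proof}
The determinant vanishes if the sections are linearly dependent at $\theta$, which they are when $k>k_u(\theta)$. In the remaining case they form a basis of $\ker\chi_u(\partial_s)$. The column $\phi=(\phi_i)$ then satisfies $\phi'=A\phi$ for a matrix $A$ with characteristic polynomial $\chi_u$. Multilinearity gives $\sum_j\partial_{s_j}^i\Delta=\operatorname{tr}(A^i)\Delta$. The power sums generate the symmetric polynomials.
\end{proof}

For $\bk=(k_u)_{u\in U}$, let $\Theta_\bk$ be the set on which the degrees equal $\bk$. For each $u$, choose $k_u$ sections and take their Wronskian, which is $\partial_{s_1}^0\partial_{s_2}^1\cdots\partial_{s_{k_u}}^{k_u-1}\Delta$ at $s=0$. The product $W(\theta)$ of these Wronskians is called a \emph{weight of type $\bk$}. By Lemma \ref{lem:basic}(d), some weight of type $\bk$ is nonzero at each point of $\Theta_\bk$.

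The coefficients of $\chi_u$ are elementary symmetric polynomials in its roots, up to sign. For each monomial $\chi^\beta$, Lemma \ref{lem:det} therefore gives a function $W_\beta$ such that
\begin{equation}\label{eq:W}
W_\beta=W\chi^\beta\ \text{ on }\Theta_\bk,\qquad W_\beta(\theta)=0\ \text{ if }k_u(\theta)<k_u\text{ for some }u.
\end{equation}
This function is a signed sum of at most $C^{|\beta|+1}$ products. Each product has $\sum_uk_u\le m|U|$ factors. Each factor is a derivative at $s=0$, of order at most $|\beta|+m$, of one of the chosen sections.

\begin{lemma}\label{lem:fiber}
Assume A1. The map $\chi$ is semialgebraic, and if all its fibers are finite then their sizes are bounded. If a fiber is infinite, then for every $r\ge1$ there are distributions $G_0,G_1$ with $W_1(G_0,G_1)\ge c/r$ and $\eta_{G_0}=\eta_{G_1}$ on all protocols of length at most $r$.
\end{lemma}

\begin{proof}
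Let $P$ have degree at most $m$. To check whether $P(\partial_{t_j})L\equiv0$, it suffices by Cayley--Hamilton to check the derivatives at $t=0$ of order less than $m$ in each duration. By Lemma \ref{lem:basic}(d), only lengths up to $2m-1$ matter. So divisibility of $P$ by $\chi_u$ is a finite system of polynomial equations in $\theta$ and the coefficients of $P$. By the Tarski--Seidenberg theorem, $\chi$ is semialgebraic. Finite fibers of a semialgebraic map have bounded size.

On a fiber, $L$ satisfies the same differential equations in the durations for every $\theta$. It is therefore a linear combination, with coefficients free of $\theta$, of the initial values
\[
\alpha Q_{u_1}^{i_1}M_{u_1,y_1}\cdots Q_{u_r}^{i_r}M_{u_r,y_r}\one,\qquad i_j<m.
\]
These are polynomials in $\theta$ of degree at most $Cr$.

An infinite fiber contains a semialgebraic arc, which lies in an algebraic set of dimension one. So $\cF_r$ restricted to the arc has dimension at most $Cr$. Choose more than this number of points on the arc, at mutual distances at least $c/r$. A nonzero signed measure on these points annihilates $\cF_r$. Its positive and negative parts, normalized, are $G_0$ and $G_1$.
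\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Clearly (iii) implies (i). If (i) holds, considering point masses shows that the outcome probabilities separate points, and Lemma \ref{lem:fiber} shows that the fibers are finite. So (i) implies (ii).

\medskip\noindent\emph{Proof that (ii) implies (i).}
Put $r=2m(m|U|+J)$, and suppose that $\nu\ne0$ annihilates $\cF_r$. Among the types $\bk$ with $|\nu|(\Theta_\bk)>0$, choose one that is maximal in the coordinatewise order.

Let $W$ be a weight of type $\bk$. Let $h$ be a product of at most $J-1$ outcome probabilities, each of length at most $2m-1$ and with rational durations. The empty product is allowed. By Lemma \ref{lem:basic}, $W_\beta h\in\cF_r$ for every $\beta$. By maximality and \eqref{eq:W}, $W_\beta$ vanishes on every other set $\Theta_{\bk'}$ that carries mass. Hence
\[
\int_{\Theta_\bk}Wh\,\chi^\beta\,d\nu=0\qquad\text{for all }\beta.
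\]
The map $\chi$ is bounded. By the Weierstrass theorem, the image under $\chi$ of the measure $Wh\,d\nu$ on $\Theta_\bk$ is zero.

Disintegrate the restriction of $\nu$ to $\Theta_\bk$ into signed measures $\nu_z$ on the fibers $\chi^{-1}(z)$. There are countably many pairs $(W,h)$. So for almost every $z$,
\[
\sum_{\theta\in\chi^{-1}(z)}W(\theta)h(\theta)\,\nu_z(\{\theta\})=0\qquad\text{for all }W\text{ and }h.
\]
Fix $\theta$ in such a fiber. By Lemma \ref{lem:basic}(c), some linear combination of the functions $h$ equals one at $\theta$ and zero at the other points of the fiber, of which there are at most $J-1$. Some weight is nonzero at $\theta$. Thus $\nu_z=0$ for almost every $z$, contradicting the choice of $\bk$.

\medskip\noindent\emph{Proof that (i) implies (iii).}
Suppose the protocols of length $r$ are identifying, and fix a sequence of conditions $u_1,\dots,u_r$. We construct finitely many parallelepipeds in $T^r$, of dimension at most $q$, with the following property. For every $y$ and every signed measure $\nu$, if $F(t)=\int L\,d\nu$ vanishes on them, then $F\equiv0$. Taking the union over sequences of conditions proves (iii).

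Let $\mathcal I$ be the kernel of the natural map
\[
\R[z_1,\dots,z_r]\longrightarrow\R[z,\theta]\big/\bigl(\det(z_jI-Q_{u_j}(\theta)):1\le j\le r\bigr).
\]
By Cayley--Hamilton, $P(\partial_t)F=0$ for all $P\in\mathcal I$. The ring on the right is a finite module over $\R[\theta]$, so it contains at most $q$ algebraically independent elements.

Apply Noether normalization to $\R[z]/\mathcal I$ (Cox et al., 2015, Chapter 5). It gives linear coordinates $(w,v)$ for $z$, with $w\in\R^K$ and $K\le q$, such that each $v_i$ is integral over $\R[w]$ modulo $\mathcal I$. If $K=r$, use all of $T^r$. Otherwise, let $(\sigma,\tau)$ be the dual coordinates for $t$, with origin at the center of $T^r$. There are an integer $N$ and polynomials $P_{ij}$, independent of $\nu$, such that
\begin{equation}\label{eq:monic}
\partial_{\tau_i}^NF=\sum_{j<N}P_{ij}(\partial_\sigma)\,\partial_{\tau_i}^jF,\qquad 1\le i\le r-K.
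\end{equation}

Since the generators are bounded on $\Theta$, there is $R\ge1$, independent of $\nu$, for which
\[
S=\sup\bigl\{R^{-|a|}\,|\partial_\sigma^a\partial_\tau^bF(0,0)|:\ a\text{ arbitrary},\ b\in\{0,\dots,N-1\}^{r-K}\bigr\}<\infty.
\]
Induction on $|b|$ in \eqref{eq:monic} gives $C_1\ge1$, also independent of $\nu$, such that
\begin{equation}\label{eq:growth}
|\partial_\sigma^a\partial_\tau^bF(0,0)|\le SR^{|a|}C_1^{|b|}\qquad\text{for all }a,b.
\end{equation}

Take the parallelepipeds on which $\sigma$ lies in a small cube about zero and $\tau\in\delta\{0,\dots,N-1\}^{r-K}$. They lie in $T^r$ when $\delta$ is small. Suppose $F$ vanishes on them. Then $\partial_\sigma^aF(0,\cdot)$ vanishes on the grid, and so does its forward difference of any order $b\in\{0,\dots,N-1\}^{r-K}$. That difference is $\delta^{|b|}$ times an average of $\partial_\sigma^a\partial_\tau^bF(0,\tau)$ over points with $|\tau|_1\le rN\delta$. Taylor expansion and \eqref{eq:growth} now give
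\[
S\le S\,C_1^{rN}\bigl(e^{C_1rN\delta}-1\bigr).
\]
Choose $\delta$, independently of $\nu$, so that the factor multiplying $S$ is less than one. Then $S=0$, and \eqref{eq:growth} gives $F\equiv0$. \qed

\section{Proofs of Theorems \ref{thm:order} and \ref{thm:local}}

Every ball in $\Theta$ contains a smaller ball $B$ on which the distinct eigenvalues $\lambda_{uk}(\theta)$ of each $Q_u$, and their spectral projections $\Pi_{uk}(\theta)$, are analytic. It suffices to avoid the zeros of the discriminants of the square-free parts of the characteristic polynomials. On $B$,
\begin{equation}\label{eq:spec}
e^{tQ_u}=\sum_ke^{t\lambda_{uk}}\sum_{j<m}\frac{t^j}{j!}(Q_u-\lambda_{uk}I)^j\,\Pi_{uk}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We find an annihilating differential operator by a dimension count of the kind used by Lipshitz (1988). Le et al.\ (2026) discuss such operators as obstructions for general mixtures.

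Let $r$ bound the lengths in the design. By \eqref{eq:spec}, for each sequence of conditions and each outcome,
\[
\partial_\theta^\gamma L=\sum_\pi a_{\pi,\gamma}(t,\theta)\,e^{t\cdot\lambda_\pi(\theta)}.
\]
Here $\pi$ runs over the finitely many choices of one eigenvalue per step. The function $a_{\pi,\gamma}$ is a polynomial in $t$ of degree at most $rm+|\gamma|$, with coefficients analytic on $B$.

Seek real functions $c_\gamma(\theta)$, $|\gamma|\le D$, such that
\[
\sum_{|\gamma|\le D}c_\gamma(\theta)\,a_{\pi,\gamma}(t,\theta)=0
\]
for all protocols in the design, all outcomes and all $\pi$. Separate real and imaginary parts. By the Hilbert function bound, these requirements amount to $O(D^{q-1})$ homogeneous linear equations over the integral domain of real analytic functions on $B$. There are $\binom{D+q}{q}$ unknowns, so a nonzero analytic solution exists for large $D$.

The operator $\mathcal L=\sum c_\gamma\partial_\theta^\gamma$ annihilates every outcome probability of the design. Its formal adjoint is nonzero, so $g=\mathcal L^*\zeta\not\equiv0$ for some $\zeta\in C_c^\infty(B)$. Integration by parts gives $\int Lg=0$. Summing over $y$ gives $\int g=0$.
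\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The negative statement follows from Theorem \ref{thm:order}. The points with the required neighborhood form an open set, so it suffices to find one in $B$. The success probability of a contact is
\[
p_u(t,\theta)=\sum_{k,j}a_{ukj}(\theta)\,t^je^{t\lambda_{uk}(\theta)}.
\]
Shrink $B$ so that each $a_{ukj}$ is identically zero or nowhere zero. Then $\chi$ is a function of the eigenvalues that occur in these sums, so their joint map has finite fibers. By the constant rank theorem, it has real rank $q$ at some $\theta_0\in B$.

These eigenvalues are closed under conjugation. Hence some $q$ of them, $\lambda=(\lambda_1,\dots,\lambda_q)$, have gradients at $\theta_0$ that are independent over $\mathbb C$. The holomorphic extension of $\lambda$ is a coordinate system near $\theta_0$. Let $u_i$ be the condition to which $\lambda_i$ belongs, and let $a_{ij}$, $0\le j\le j_i^*$, be its coefficients, with $a_{ij_i^*}$ nowhere zero.

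For a polynomial $F$, we have $F(\partial_t)p_u|_{t=0}=\sum_{k,j}a_{ukj}F^{(j)}(\lambda_{uk})$. Near $\theta_0$, the distinct eigenvalues of $Q_u$ stay in disjoint discs. By Runge's theorem, polynomials can approximate any given polynomial on one disc and zero on the others, together with their derivatives. Apply this to each factor of $\prod_ip_{u_i}(t_i,\theta)$. On a small compact neighborhood of $\theta_0$, the closed complex span of the outcome probabilities for $q$ contacts therefore contains $(\mathcal AF)(\lambda(\theta))$ for every polynomial $F$ in $q$ variables, where
\[
\mathcal A=\sum_{j\le j^*}A_j\,\partial^j,\qquad A_j=\prod_{i=1}^qa_{ij_i}.
\]

Regard the $A_j$ as holomorphic functions of $\lambda$ on a small polydisc about $\lambda(\theta_0)$. Let $I_i$ denote integration in $\lambda_i$ from the center. Its norm on bounded holomorphic functions is at most the radius. Hence, for a small radius,
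\[
A_{j^*}^{-1}\mathcal A\,I^{j^*}=\mathrm{Id}+\sum_{j\le j^*,\,j\ne j^*}(A_j/A_{j^*})\,I^{j^*-j}
\]
is invertible. Every polynomial in $\theta$ is thus $\mathcal AF$ for some holomorphic $F$. The Taylor polynomials of $F$ converge with their derivatives on a fixed smaller polydisc. So the closed span contains all polynomials on a fixed neighborhood of $\theta_0$, and these determine every distribution there.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

Write $\ell=\log n$. The moment matching and polynomial approximation arguments follow the general approach of Tian et al.\ (2017) and Vinayak et al.\ (2019).

\subsection{Lower Bounds}

Suppose that, under every rule for testing one cell, $G_0$ and $G_1$ give laws within total variation $\varepsilon$. Coupling the cells in turn bounds the distance for the whole experiment by $n\varepsilon$. Le Cam's two-point inequality then gives
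\begin{equation}\label{eq:lecam}
\text{minimax risk}\ \ge\ \tfrac12(1-n\varepsilon)\,W_1(G_0,G_1).
\end{equation}
We may condition on external randomization. Under an adaptive rule, a record $y$ then has probability $L(y\mid x(y),\theta)$, where $x(y)$ is the protocol selected along that record. In case (i), Lemma \ref{lem:fiber} therefore gives $\cR(n,r)\ge c/r$.

For the remaining bound, move an interior point of $\Theta$ by $z$ along the first coordinate, and let $z$ be complex. An affine function $w(z)$ that is nonnegative for small real $z$ is either identically zero or positive at zero. In both cases,
\[
|w(z)|-\operatorname{Re}w(z)\le C|z|^2\qquad(z\in\mathbb C).
\]
Apply this to the entries of $\alpha$ and $M_{u,y}$ and to the off-diagonal entries of $Q_u$. The row sums of $\alpha$, $M_{u,0}+M_{u,1}$ and $Q_u$ do not depend on $z$. Hence $\|\alpha\|_1\le1+C|z|^2$ and, for any complex row $v$,
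\[
\sum_y\|vM_{u,y}\|_1\le(1+C|z|^2)\|v\|_1,\qquad \|ve^{tQ_u}\|_1\le e^{Ct|z|^2}\|v\|_1.
\]
The last inequality uses the logarithmic norm $\max_i(\operatorname{Re}Q_{ii}+\sum_{j\ne i}|Q_{ij}|)$. By induction over steps, the entire vector function $P(z)$ of record probabilities under any rule satisfies $\|P(z)\|_1\le e^{C_0r|z|^2}$.

Let $G_0$ and $G_1$ put mass $2^{1-D}\binom Dj$ at $z=j\delta/D$, for even and odd $j\le D$, respectively. Their moments of order less than $D$ agree, and $W_1(G_0,G_1)\ge\delta/D$. Put $\rho=\sqrt{D/r}$. If $\delta\le\rho/2$, Cauchy's estimate on $|z|=\rho$ gives
\begin{equation}\label{eq:tv}
\frac12\Bigl\|\int P\,d(G_0-G_1)\Bigr\|_1\le(e^{C_0}\delta/\rho)^D.
\end{equation}
Fix $\delta_0\le e^{-C_0-1}$ so that the segment $0\le z\le\delta_0$ lies in $\Theta$.

If $r\ge\ell$, take $D=\lceil2\ell\rceil$ and $\delta=\delta_0\sqrt{\ell/r}$. Then \eqref{eq:tv} is at most $e^{-D}\le n^{-2}$.

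If $r<\ell$, put $a=\ell/r$, and take $D=\lceil8\ell/\log(1+a)\rceil$ and $\delta=\delta_0$. Since $\log(1+a)\le a/\sqrt{1+a}$, we have $\rho\ge(1+a)^{1/4}$. So \eqref{eq:tv} is again at most $n^{-2}$.

In both cases, \eqref{eq:lecam} gives $\cR(n,r)\ge c\log(1+\sqrt{\ell/r})/\ell$. Together with the bound $c/r$ in case (i), this proves both lower bounds.

\subsection{A Minimum Distance Estimator}

Let $\cB_r$ be the set of functions $\theta\mapsto\E_\theta Z$, where $Z$ is a complex statistic with $|Z|\le1$ computed from one cell under a randomized protocol of length at most $r$. The exact reset gives $\cB_r\cB_{r'}\subset\cB_{r+r'+1}$. A \emph{test function} will mean a $1$-Lipschitz function on $\Theta$ that vanishes at a fixed point.

\begin{lemma}\label{lem:est}
Let $b_1,\dots,b_H\in\cB_r$ with $H\le n$. Suppose every test function is uniformly within $\epsilon$ of some $\sum_jc_jb_j$ with $\sum_j|c_j|\le B$. Then $\cR(n,r)\le2\epsilon+3BH/\sqrt n$.
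\end{lemma}

\begin{proof}
Estimate each $\int b_j\,dG$ by a mean $\bar Z_j$ over $\lfloor n/H\rfloor$ cells. Summing the variances gives $\E\max_j|\bar Z_j-\int b_j\,dG|\le H\sqrt{2/n}$. Let $\hat G$ minimize $\max_j|\bar Z_j-\int b_j\,d\hat G|$. By Kantorovich duality,
\[
W_1(\hat G,G)\le2\epsilon+2B\max_j\Bigl|\bar Z_j-\int b_j\,dG\Bigr|.\qedhere
\]
\end{proof}

By A4 and compactness, finitely many outcome probabilities have a Jacobian of rank $q$ throughout $\Theta$. Finitely many more separate the pairs of points that are not close. Together they form a vector $\psi=(\psi_1,\dots,\psi_N)$ with
\begin{equation}\label{eq:psi}
|\psi(\theta)-\psi(\theta')|\ge c|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).
\end{equation}
We may assume below that $n$ is large and that the chosen degree $D$ is at least one. Otherwise the claimed bound follows from the boundedness of $\Theta$.

\subsection{Upper Bound in Part (i)}

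By \eqref{eq:psi}, a test function has the form $F(\psi)$, where $F$ is $2\pi$-periodic and its supremum and Lipschitz constant are at most $C$. By Jackson's theorem, $F$ is within $C/D$ of a trigonometric polynomial with frequencies $|\xi|_\infty\le D$ and coefficients bounded by $C$.

Choose $k\asymp r$ so that $2k$ runs of each protocol in $\psi$, with resets, fit in $r$ steps. First imagine running each protocol an independent Poisson$(k)$ number of times. Let $S_j$ count the occurrences of the outcome defining $\psi_j$, and put
\[
Z_\xi=\prod_{j=1}^N(1+\mathrm i\xi_j/k)^{S_j}.
\]
Then $\E_\theta Z_\xi=e^{\mathrm i\xi\cdot\psi}$ and $\E_\theta|Z_\xi|^2\le e^{ND^2/k}$.

If any Poisson number exceeds $2k$, run nothing and return zero instead. This event has probability at most $Ne^{-k/3}$. The modified statistic is bounded by $e^{ND^2/k}$. By the Cauchy--Schwarz inequality, its bias is at most $Ce^{-k/12}$ when $ND^2\le k^2/6$.

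Take $D=\lfloor(8N)^{-1/2}\min(k,\sqrt{k\ell})\rfloor$. Lemma \ref{lem:est} applies with
\[
H=(2D+1)^N,\qquad B\le CHn^{1/8},\qquad\epsilon\le C/D+CHe^{-k/12}\le C/D.
\]
If $r\le n^{c_0}$ and $(2N+1)c_0\le3/8$, then $BH/\sqrt n\le C/D$. This proves the upper bound in (i). It also proves the upper bound in (ii) when $r\ge\ell$.

\subsection{Upper Bound in Part (ii) for Short Records}

Let $r_0\le r<\ell$, and let $1\le k\le D$ be integers to be chosen. Write $\|f\|_{BL}$ for the sum of the supremum norm and the Lipschitz constant of $f$. The \emph{size} of a linear combination is the sum of the absolute values of its coefficients.

The degrees are constant, so finitely many weights $W^{(i)}$ of that type have no common zero on $\Theta$. Put $\omega=c\sum_i(W^{(i)})^2$, scaled so that $0<\omega_0\le\omega\le1$. By \eqref{eq:W},
\begin{equation}\label{eq:omega}
\omega\chi^\beta=c\sum_iW^{(i)}W^{(i)}_\beta .
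\end{equation}
In particular, $\omega$ and $\chi$ are Lipschitz.

\medskip\noindent\emph{Step 1: separating the fibers.}
We show that there are finitely many fixed polynomials $g_i$ in $\psi$ such that every Lipschitz $f$ can be written as
\begin{equation}\label{eq:decomp}
f=\sum_ig_i\,F_i(\chi),\qquad\|F_i\|_{BL}\le C\|f\|_{BL}.
\end{equation}
Fix $z_0\in\chi(\Theta)$. Its fiber is a finite set $\{\theta_j\}$, and near each $\theta_j$ the map $\chi$ has a Lipschitz inverse. Extend this inverse coordinatewise to the whole coefficient space and project onto $\Theta$, obtaining a Lipschitz map $\tau_j$. By \eqref{eq:psi}, we can choose polynomials $g_i$ in $\psi$ with $g_i(\theta_j)=\delta_{ij}$. For $z$ in a small ball about $z_0$, the linear system
\[
\sum_ig_i(\tau_j(z))\,F_i(z)=f(\tau_j(z))\qquad\text{for all }j
\]
has a Lipschitz matrix close to the identity, so its solution obeys the bound in \eqref{eq:decomp}. By compactness, if the ball is small, every $\theta$ with $\chi(\theta)$ in it equals some $\tau_j(\chi(\theta))$. A finite Lipschitz partition of unity on $\chi(\Theta)$ gives \eqref{eq:decomp}.

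\medskip\noindent\emph{Step 2: spreading the degree over $k$ blocks.}
Fix an integer $A\ge8/\omega_0$, and let $\omega_k=\Pr\{\mathrm{Bin}(Ak,\omega)\ge k\}$. Chebyshev's inequality gives $\Pr\{\mathrm{Bin}(Ak,\omega)\le k\}\le1/(2k)$. Hence $\omega_k\ge1/2$ and
\[
0\le\frac{d\omega_k}{d\omega}=Ak\,\Pr\{\mathrm{Bin}(Ak-1,\omega)=k-1\}\le A.
\]
So $\|1/\omega_k\|_{BL}\le C$, uniformly in $k$. Also, $\omega_k$ is a linear combination of $\omega^k,\dots,\omega^{Ak}$ of size at most $3^{Ak}$.

For a test function $f$, apply \eqref{eq:decomp} to $f/\omega_k$. By Jackson's theorem, each $F_i$ is within $C/D$ of a polynomial of degree $D$ on a fixed cube containing $\chi(\Theta)$. This polynomial is bounded on the cube, so its monomial expansion has size at most $C^D$. Thus $f$ is within $C/D$ of a combination, of size at most $C^D$, of the functions
\[
g_i\,\omega^j\chi^\beta,\qquad k\le j\le Ak,\quad|\beta|\le D.
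\]

Put $\varrho=D/k$. Factor $\omega^j\chi^\beta$ into $j$ terms $\omega\chi^{\beta'}$ with $|\beta'|\le\lceil\varrho\rceil$, and expand each by \eqref{eq:omega}. The combination still has size at most $C^D$, and its terms now have the form
\begin{equation}\label{eq:prod}
g\prod_{l=1}^K\phi_l^{(i_l)}(0,\cdot),\qquad K\le Ck,\quad i_l\le C\varrho.
\end{equation}
Here $g$ is a monomial in $\psi$ and each $\phi_l$ is an undifferentiated section. Both come from fixed finite lists.

\medskip\noindent\emph{Step 3: replacing derivatives by observable quantities.}
Expand $\phi(s,\theta)=\sum_j\hat\phi_j(\theta)\mathsf T_j(s)$ in the Chebyshev polynomials of the interval $T$. Draw $s$ from the arcsine law on $T$ and multiply the outcome indicator by $\mathsf T_j(s)$. This shows that $\hat\phi_j/2\in\cB_{2m-1}$. Taylor's theorem and Cauchy's estimate give, respectively,
\[
|\hat\phi_j|\le C^{j+1}/j!,\qquad|\mathsf T_j^{(i)}(0)|\le i!\,C^j.
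\]
The series converges locally uniformly in the complex plane, so it may be differentiated at zero.

Insert these expansions in \eqref{eq:prod} and keep the terms with $j_1+\dots+j_K\le A'D$. We have $\prod_li_l!\le(C\varrho)^{CD}$ and $K\le CD/\varrho$. By the multinomial theorem, for large $A'$ the total discarded from the whole combination is at most
\[
(C\varrho)^{CD}\sum_{j>A'D}\frac{(CK)^j}{j!}\le(C\varrho)^{CD}\Bigl(\frac{C}{A'\varrho}\Bigr)^{A'D},
\]
where $C$ does not depend on $A'$. Fix $A'$ so large that this is at most $e^{-D}$.

Each retained term is a multiple of a function $g\prod_l(\hat\phi_{l,j_l}/2)$, which lies in $\cB_{C_2k}$ for a constant integer $C_2$. There are at most $C^D$ such functions, and the retained combination has size at most $(C\varrho)^{CD}$. So we have approximations as in Lemma \ref{lem:est}, with $\epsilon\le C/D$ and with $H$ and $BH$ at most $(C\varrho)^{CD}$, provided $C_2k\le r$.

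Finally, require $r_0\ge C_2$ and take
\[
D=\Bigl\lfloor\frac{c_1\ell}{\log(2+\ell/r)}\Bigr\rfloor,\qquad k=\min\{D,\lfloor r/C_2\rfloor\}.
\]
For $c_1\le1$ we have $\varrho\le2C_2\ell/r$. A small enough $c_1$ therefore gives $(C\varrho)^{CD}\le n^{1/4}$, and so $\cR(n,r)\le C/D$. This is the claimed rate. \qed

\section{Proof of Theorem \ref{thm:rep}}

Revealing the exact value $p(x,\theta)$ for each cell can only help the statistician. By \eqref{eq:lecam}, it suffices to find two well-separated distributions under which this value has almost the same law for every $x$. Put $\ell=\lceil\log n\rceil$ and translate so that $\theta_0=0$.

For each $x_0\in\Omega$, some partial derivative $\partial p/\partial\theta_i$ is nonzero at $(x_0,0)$. Replacing $\theta_i$ by $v=p(x,\theta)$ is then an analytic change of coordinates near that point. By compactness, there are a ball $B_\rho\subset\Theta$ about zero and finitely many cubes $X$ covering $\Omega$ with the following property. If $g$ is supported in $B_\rho$ and $x\in X$, the image of $g\,d\theta$ under $p(x,\cdot)$ is supported in an interval $I$ and has density
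\[
g^\sharp(x,v)=\int_{I'}g(\Psi(x,v,w))\,\mathcal J(x,v,w)\,dw.
\]
Here $\Psi$ and the Jacobian $\mathcal J$ are analytic near the compact box $X\times I\times I'$.

Take $\zeta\in C_c^\infty(B_\rho)$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{\rho/2}$, and $|\partial^\gamma\zeta|\le(C\ell)^{|\gamma|}$ for $|\gamma|\le\ell$ (H\"ormander, 1990, Theorem 1.4.2). Fix a real Schwartz function $\kappa$ with compactly supported Fourier transform and $\kappa(0)=1$. After a dilation, $\sum_{j\in\mathbb Z^q\setminus\{0\}}|\kappa(j)|\le1/2$. For $D\le\ell$, consider
\[
g(\theta)=\zeta(\theta)\sum_{j\in\mathbb Z^q:\ j/D\in B_{\rho/4}}a_j\,\kappa(D\theta-j),\qquad|a_j|\le1.
\]
The sum is bounded by $C$ and has frequencies at most $CD$. Bernstein's inequality and Leibniz's rule give $|\partial^\gamma g|\le C(C\ell)^{|\gamma|}$ for $|\gamma|\le\ell$.

The Taylor polynomial of $g$ of degree $\ell$ at any point is therefore bounded by $C^\ell$ on the unit complex polydisc about that point. Compose it with $\Psi$, multiply by $\mathcal J$, and apply Cauchy's estimate on a polydisc of fixed radius. This gives $|\partial^\gamma g^\sharp|/\gamma!\le C^\ell$ on $X\times I$ for $|\gamma|=\ell$.

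Divide each $X\times I$ into boxes of a sufficiently small fixed size. On each box, $g^\sharp$ is within $e^{-2\ell}$ of its Taylor polynomial of degree $\ell-1$ at the center. Require all these Taylor polynomials to vanish, and require $\int g=0$. These are at most $C\ell^{d+1}$ homogeneous linear conditions on $(a_j)$, where $C$ does not depend on $D$.

Choose $D=\lceil C'\ell^{(d+1)/q}\rceil$, with $C'$ so large that there are at least twice as many coefficients as conditions. Since $q>d+1$, we have $D\le\ell$ for large $n$. Take an extreme point of the set of solutions in the cube $|a_j|\le1$. At least half of its coordinates equal $\pm1$.

For each such $j$ we have $|g(j/D)|\ge1/2$. Since $|\nabla g|\le CD$ on $B_{\rho/2}$, the function $g$ has constant sign and absolute value at least $1/4$ on a ball of radius $c/D$ about $j/D$. For small $c$ these balls are disjoint, and there are at least $cD^q$ of them. Let $f$ be the sum of cones of slope one on these balls, with the signs of $g$. Then $f$ is $1$-Lipschitz and $\int fg\ge c/D$.

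Let $G_0$ and $G_1$ have densities $\mathrm{Vol}(\Theta)^{-1}\pm cg$, with $c$ small enough that both are nonnegative. Then $W_1(G_0,G_1)\ge c/D$. For every $x\in\Omega$, the two laws of $p(x,\theta)$ are within total variation $Cn^{-2}$. Inequality \eqref{eq:lecam} completes the proof. \qed

\end{document}
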